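# NECESSARY CONDITIONS FOR STATE CONSTRAINED DIFFERENTIAL INCLUSIONS THAT ARE INNER CALM ALONG THE MINIMIZER

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Euler Lagrange and Weierstrass conditions are derived for optimal control problems with a differential inclusion and a pathwise state constraint, without any Lipschitz hypothesis on the multifunction. Besides measurability and closedness, we assume that the multifunction is lower semicontinuous in the state (or convex valued, with a local form of this property), and that the distance from the optimal velocity to the velocity set grows at most linearly, at an integrable rate, with the distance from the optimal state. The adjoint inclusion then takes a regularized form, and transversality involves the Clarke subdifferential of the cost and a Boltyanskii cone of the endpoint set.

Suppose the multifunction is also pseudo-Lipschitz at the optimal state and velocity, with an integrable constant, on neighbourhoods that may shrink arbitrarily with time. Then all the conclusions of the theorem of Vinter and Zheng hold, without a tempered growth condition, provided that the endpoint set is convex or smooth, for example, or that one endpoint is free. For an arbitrary closed endpoint set they hold unless there is a multiplier whose cost and state constraint components both vanish. A semialgebraic example shows that this exception cannot be removed. These results answer a question of Vinter and Zheng on convex valued multifunctions: affirmatively for the endpoint sets just mentioned, and negatively in general.

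## 1. INTRODUCTION

This paper concerns the problem

$$
\text{(P)}\qquad
\begin{aligned}
&\text{Minimize } g(x(0),x(1)) \text{ over } x\in W^{1,1}([0,1];R^n) \text{ such that}\\
&\dot x(t)\in F(t,x(t)) \text{ a.e.},\quad (x(0),x(1))\in C,\quad h(t,x(t))\le 0 \text{ for all } t .
\end{aligned}
$$

The values of $F$ may be unbounded and nonconvex. Let $\bar x$ be a $W^{1,1}$ local minimizer, and write $e(x):=(x(0),x(1))$ and $\bar c:=e(\bar x)$.

By *multipliers* we mean an arc $p$, a number $\lambda\ge0$, a non-negative measure $\mu$ on $[0,1]$ and a $\mu$-integrable function $\gamma$. With them goes the function
$$q(t):=p(t)+\int_{[0,t)}\gamma\,d\mu\quad(t<1),\qquad q(1):=p(1)+\int_{[0,1]}\gamma\,d\mu .$$
Vinter and Zheng [15, Thm. 4], extending work of Ioffe [9] to state constraints, obtained multipliers such that

- (i) $\lambda+\|p\|+\|\mu\|=1$,
- (ii) $\dot p(t)\in\mathrm{co}\{\eta:(\eta,q(t))\in N_{\mathrm{Gr}F(t,\cdot)}(\bar x(t),\dot{\bar x}(t))\}$ a.e.,
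- (iii) $(p(0),-q(1))\in\lambda\,\partial g(\bar c)+N_C(\bar c)$,
- (iv) $q(t)\cdot\dot{\bar x}(t)\ge q(t)\cdot v$ for all $v\in F(t,\bar x(t))$, a.e.,
- (v) $\gamma(t)\in\partial_x^>h(t,\bar x(t))$ $\mu$-a.e., and $\mathrm{supp}\,\mu\subset\{t:h(t,\bar x(t))=0\}$.

Here $N$ and $\partial$ are the limiting normal cone and subdifferential, and
$$\partial_x^>h(t,x):=\mathrm{co}\{\lim\gamma_i:\ \gamma_i\in\partial_xh(t_i,x_i),\ (t_i,x_i)\to(t,x),\ h(t_i,x_i)>0\}.$$

Their principal hypothesis is that, for some $k\in L^1$, $\beta\ge0$ and $\epsilon>0$,
$$F(t,x')\cap(\dot{\bar x}(t)+NB)\subset F(t,x)+(k(t)+\beta N)|x-x'|B \tag{1}$$
for all $N\ge0$ and $x,x'\in\bar x(t)+\epsilon B$, a.e. They asked [15, (17)] whether, for convex valued $F$, it is enough to have
$$F(t,x')\cap(\dot{\bar x}(t)+\epsilon B)\subset F(t,x)+k(t)|x-x'|B \tag{2}$$
for all $x,x'\in\bar x(t)+\epsilon B$, a.e.

Hypothesis (1) has since been relaxed. Clarke [5] requires (2) with a radius $R(t)$ in place of $\epsilon$ on the left, together with a *tempered growth* condition: for all $x$ in a tube of constant width about $\bar x$, the set $F(t,x)$ must meet a ball about $\dot{\bar x}(t)$ whose radius is integrable and at most a fixed proper fraction of $R(t)$. Bettiol, Boccia and Vinter [2] carried this theory over to state constraints. Under hypotheses of the same type, Ioffe [10], [11] extended (iv) to the velocities around which $F$ is pseudo-Lipschitz; see also [3]. In all these results $F$ has a Lipschitz part over a whole tube. Condition (2) does not provide one when $k$ is unbounded.

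Our aim is to do without such a part. The only quantitative hypothesis retained is the *inner calmness* estimate
$$d_{F(t,x)}(\dot{\bar x}(t))\le k(t)|x-\bar x(t)|, \tag{3}$$
which is the case $N=0$, $x'=\bar x(t)$ of (1). We prove three results.

1) If $F(t,\cdot)$ satisfies (3) and is lower semicontinuous (or convex valued and locally so), there are multipliers satisfying (i), (iv), (v), a regularized form of (ii), and $|\dot p|\le k|q|$. Transversality is expressed through $\mathrm{co}\,\partial g$ and a Boltyanskii cone of $C$ (Theorem 6).

2) If in addition $F(t,\cdot)$ is pseudo-Lipschitz with constant $k(t)$ on some neighbourhood of $(\bar x(t),\dot{\bar x}(t))$, however small, then (i)–(v) hold as they stand, except that the Boltyanskii form of (iii) may be needed when $\lambda=0$ and $\mu=0$ (Theorem 7). The exception disappears if, for instance, $C$ is convex or smooth, or one endpoint is free (Corollary 8).

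3) For general closed $C$ the exception is real, even if $F$ is single valued and satisfies (2) (Theorem 9).

For irregular $C$ we therefore do not recover the whole of [15, Thm. 4]. The third result shows that this would be impossible under our hypotheses.

The proofs rest on a fixed point argument. Topological arguments and Boltyanskii cones are the traditional route to non-Lipschitz versions of the Pontryagin maximum principle, following an idea of Łojasiewicz; see Sussmann [13], where state constraints are allowed. That theory linearizes a reference vector field. Here no such field is given, and the fixed point is sought jointly in the state and the multipliers. That nonsmooth normal cones can fail in a non-Lipschitz setting was discovered by Bressan [4] and Sussmann [14]. Our counterexample is in their spirit, but uses a different, semialgebraic construction which satisfies (2). The division of the proof of Theorem 7 into an exactly penalized case and an abnormal case follows [9] and [15].

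We end this section with notation, two definitions and the tools to be used. $B$ is the closed unit ball, $d_A$ is the distance to $A$, and $\langle A,x\rangle:=\sup_{\eta\in A}\eta\cdot x$. For a closed convex cone $K$, $K^\circ$ is its polar and $P_K$ is the projection onto it. We write $\|x\|$ for the supremum norm, $\|x\|_W:=|x(0)|+\|\dot x\|_{L^1}$, and $\|\mu\|$ for total mass. Measures carry the weak\* topology. A *trajectory* is an arc with $\dot x\in F(t,x)$ a.e.

**Definition 1.** A closed convex cone $K\subset R^{2n}$ is a (Boltyanskii) *approximating cone* to $C$ at $\bar c$ if, for each $\epsilon>0$ and all sufficiently small $\rho>0$, there is a continuous map $\varphi:K\cap\rho B\to C$ with
$$|\varphi(y)-\bar c-y|\le\epsilon\rho\quad\text{for all } y\in K\cap\rho B.$$
The cone is *uniform* if, for each $\epsilon>0$ and all sufficiently small $\rho$, such a map exists with any $c\in C\cap(\bar c+\rho B)$ in place of $\bar c$. We call $C$ *conically regular* at $\bar c$ if its contingent cone $T_C(\bar c)$ is an approximating cone.

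The cone $\{0\}$ is always a uniform approximating cone. Closed convex sets are conically regular: project $\bar c+y$ onto $C$. So, by the implicit function theorem, are sets defined by $C^1$ equations and inequalities satisfying the Mangasarian–Fromovitz condition.

**Definition 2.** Let $G(t)$ be the closure of $\mathrm{Gr}F(t,\cdot)$. For $\sigma>0$ put
$$E_\sigma(t,q):=\overline{\mathrm{co}}\{\eta:(\eta,q')\in N_{G(t)}(x,v),\ |x-\bar x(t)|\le\sigma,\ |v-\dot{\bar x}(t)|\le\sigma,\ |q'-q|\le\sigma\},$$
and let $E(t,q):=\bigcap_{\sigma>0}E_\sigma(t,q)$.

We use standard nonsmooth calculus and the theory of measurable multifunctions [6], [12], together with the following results.

- (T1) *Mean value inequality* [6]. If $\psi$ is finite and lower semicontinuous on an open ball and all its proximal subgradients lie in a set $E$, then $\psi(y')-\psi(y)\le\langle E,y'-y\rangle$ on that ball.
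- (T2) *Selection theorem* [7]. A lower semicontinuous multifunction from a compact metric space into $L^1$, with nonempty closed decomposable values, has a continuous selection. (Decomposable means stable under piecing functions together on measurable sets.)
- (T3) *Fixed point theorem* [8]. A multifunction from a nonempty compact convex subset of a locally convex space into itself, with closed graph and nonempty convex values, has a fixed point.
- (T4) *Closure theorem* [1]. Let $Y(t,\cdot)$ have closed graph and convex values, with an integrable bound. If $a_i\to a$ a.e. and $v_i$ is a measurable selection of $Y(t,a_i(t))$, then a subsequence of $\{v_i\}$ converges weakly in $L^1$ to a selection of $Y(t,a(t))$.

## 2. A DESCENT PRINCIPLE FOR LINEAR PATH CONSTRAINTS

This section shows that, when certain approximate multipliers do not exist, a trajectory can be moved so as to decrease a family of linear functionals while meeting an endpoint condition exactly. The hypotheses refer to a trajectory $\bar x$, a number $\epsilon_0>0$ and a non-negative $k\in L^1$. Put
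$$F^-(t):=\{v\in F(t,\bar x(t)):\ d_{F(t,x)}(v)\to0\text{ as }x\to\bar x(t)\}.$$

- (F1) $F$ is $\mathcal L\times\mathcal B$ measurable and has closed values. For a.e. $t$, $\mathrm{Gr}F(t,\cdot)$ is locally closed at $(\bar x(t),\dot{\bar x}(t))$.
- (F2) For a.e. $t$, (3) holds for all $x\in\bar x(t)+\epsilon_0B$.
- (F3) One of the following holds.
  - (a) For a.e. $t$, $F(t,\cdot)$ is lower semicontinuous on $\bar x(t)+\epsilon_0B$.
  - (b) For a.e. $t$, $F(t,\cdot)$ has closed graph and convex values, and $F^-(t)$ contains all points of $F(t,\bar x(t))$ sufficiently near $\dot{\bar x}(t)$.

These are assumed throughout the section. The next hypothesis is optional.

- (L) For a.e. $t$ there is $r>0$, depending on $t$, such that for all $x,x'\in\bar x(t)+rB$
$$F(t,x')\cap(\dot{\bar x}(t)+rB)\subset F(t,x)+k(t)|x-x'|B.$$

Translating the state by $\bar x(t)$, we may assume that $\bar x\equiv0$. Let $\Gamma(t):=\mathrm{Gr}F(t,\cdot)$ when (L) is assumed, and $\Gamma(t):=\{(0,0)\}$ otherwise. Fix $\sigma\in(0,\min\{1,\epsilon_0\})$ and set
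$$\bar k:=k+1,\qquad S(t):=F^-(t)\cap\sigma^{-1}B,\qquad w(t,q):=\max_{v\in S(t)}\,(q\cdot v-\sigma|v|).$$
The set $S(t)$ is compact, contains $0$, and is convex in case (b). It is measurable in $t$, since $F^-(t)$ is the zero set of the Carathéodory function $\lim_j\sup_{|x|\le1/j}d_{F(t,x)}(v)$. Note that $0\le w(t,q)\le|q|/\sigma$.

For a.e. $t$ choose $r(t)\in(0,\sigma]$ so that $\mathrm{Gr}F(t,\cdot)\cap(r(t)B\times r(t)B)$ is closed, $F(t,0)\cap r(t)B\subset S(t)$, and (L), if assumed, holds with $r=r(t)$.

**Lemma 3.** *The following holds for a.e. $t$. Let $q\in R^n$ satisfy*
$$q\cdot v\le2\sigma|v|\quad\text{for all }v\in S(t). \tag{4}$$
*Put $\kappa:=k(t)(|q|+3\sigma)$ and $D_0(t,q):=E_{3\sigma}(t,q)\cap(\kappa+\sigma)B$. Then $D_0(t,q)$ is nonempty. Moreover there is $\delta>0$ such that, whenever $(z,v_0)\in\Gamma(t)$ and $|z|,|v_0|,|x|\le\delta$, some $v\in F(t,z+x)\cap r(t)B$ satisfies*
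$$\langle D_0(t,q),x\rangle+q\cdot(v-v_0)-3\sigma|v-v_0|\ge0 .$$

*Proof.* Suppress $t$ and write $E:=E_{3\sigma}(t,q)$. For $|y|\le r/\bar k$ define
$$\psi(y):=\min\{3\sigma|v-v_0|-q\cdot(v-v_0):\ v\in F(y)\cap rB\}.$$
By (F2) and the choice of $r$, the function $\psi$ is finite and lower semicontinuous.

Let $(y,v_0)\to0$. Then $\limsup\psi(y)\le0$ by (F2). Any cluster point $\hat v$ of minimizers therefore lies in $S$ and satisfies $3\sigma|\hat v|\le q\cdot\hat v$, so $\hat v=0$ by (4). Thus both the minimizers and the values $\psi(y)$ tend to zero. Choose $\delta_0\in(0,r/(4\bar k)]$ so that all minimizers satisfy $|v|<r$ when $|y|\le3\delta_0$ and $|v_0|\le\delta_0$.

Let $|v_0|\le\delta_0$, let $\eta$ be a proximal subgradient of $\psi$ at a point $y$ with $|y|<3\delta_0$, and let $v$ be a minimizer for $\psi(y)$. For some $M$, the point $(y,v)$ is a local minimizer over $\mathrm{Gr}F$ of
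$$(y',v')\mapsto3\sigma|v'-v_0|-q\cdot v'-\eta\cdot y'+M|y'-y|^2 .$$
Hence $(\eta,q')\in N_G(y,v)$ for some $q'\in q+3\sigma B$, and so $\eta\in E$. Proximal subgradients exist on a dense set, so $E\ne\emptyset$.

Now let $(z,v_0)\in\Gamma$ and $|z|,|v_0|,|x|\le\delta\le\delta_0/2$. If $|y|\le2\delta_0$, then (F2) or (L) gives $v\in F(y)$ with $|v-v_0|\le k|y-z|$. This point lies in $rB$, so $\psi(y)\le\kappa|y-z|$. By (T1), for $|b|\le\delta_0$,
$$\psi(z+x)\le\psi(z+x-b)+\langle E,b\rangle\le\kappa|x-b|+\langle E,b\rangle .$$
The lower semicontinuous convex function $f(b):=(\kappa+\sigma)|x-b|+\langle E,b\rangle$ therefore satisfies
$$f(b)\ge\psi(z+x)+\sigma|x-b|\quad\text{on }\delta_0B .$$
If $\delta$ is small enough, the right side exceeds $f(0)=(\kappa+\sigma)|x|$ on the sphere $|b|=\delta_0$. So $f$ has a global minimizer $b^*\in\delta_0B$.

The sum rule of convex analysis now gives $\eta\in E\cap(\kappa+\sigma)B$ with
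$$\eta\cdot b^*=\langle E,b^*\rangle,\qquad\eta\cdot(x-b^*)=(\kappa+\sigma)|x-b^*| .$$
Thus $\eta\cdot x=f(b^*)\ge\psi(z+x)$. Take for $v$ a minimizer for $\psi(z+x)$. □

Put $D_0(t,q):=\{0\}$ when (4) fails. For fixed $q$, $D_0(\cdot,q)$ is measurable, because the graph of $N_{G(t)}$ is measurable in $t$ [12, Thm. 14.26]. Take points $q_j\in R^n$, finitely many in each bounded set, and a continuous partition of unity $\{\chi_j\}$ on $R^n$ with $\chi_j=0$ outside $q_j+\sigma B$. Define
$$D(t,q):=\sum_j\chi_j(q)D_0(t,q_j),\qquad\Lambda(t,x,q,v):=\langle D(t,q),x\rangle+q\cdot v-\sigma|v| .$$
The multifunction $D$ has nonempty compact convex values, is measurable in $t$ and continuous in $q$, and satisfies
$$|\eta|\le k(t)|q|+4\sigma\bar k(t)\le\bar k(t)(|q|+4)\quad\text{for }\eta\in D(t,q). \tag{5}$$
If $w(t,q)=0$, every $q_j$ with $\chi_j(q)>0$ satisfies (4). Consequently
$$w(t,q)=0\quad\text{implies}\quad D(t,q)\subset E_{4\sigma}(t,q). \tag{6}$$

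The number $\delta$ in Lemma 3 depends on $t$ in an uncontrolled way. The next lemma shows that this costs only $o(\rho)$ at scale $\rho$.

**Lemma 4.** *Let $Q\ge1$ and $\epsilon>0$. There are arbitrarily small $\rho\in(0,\epsilon_0/2)$ for which there is an integrably bounded multifunction $V$, with measurable graph and open values containing $0$ (convex in case (b)), having the following property. If an arc $z$ satisfies*
$$\|z\|_W\le\rho,\qquad(z(t),\dot z(t))\in\Gamma(t)\ \text{ and }\ \dot z(t)\in\mathrm{cl}\,V(t)\quad\text{a.e.}, \tag{7}$$
*then there is a non-negative $\omega\in L^1$ with $\int_0^1\omega\le\epsilon\rho$ such that*
$$U(t,x,q):=\{v\in F(t,z(t)+x)\cap V(t):\ \Lambda(t,x,q,v-\dot z(t))>\rho w(t,q)-\omega(t)\}$$
*is nonempty for all $|x|\le\rho$ and $|q|\le Q$, for a.e. $t$.*

*Proof.* Assume $\epsilon<1$ and put $c:=Q+5+Q/\sigma$. It suffices to obtain $\int\omega\le(1+10c)\epsilon\rho$. By (5),
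$$\Lambda(t,x,q,v)-\rho w(t,q)>-c(\rho\bar k(t)+|v|)\quad\text{for }|x|\le\rho,\ |q|\le Q. \tag{8}$$
Let $V_\delta(t):=\{v:d_{S(t)}(v)<\epsilon\delta\}$. Let $T(\delta,\rho)$ be the set of times $t$ with the following two properties.

- (α) $d_{F(t,y)}(v)<\epsilon\delta$ for all $v\in S(t)$ and $|y|\le2\rho$.
- (β) Whenever $(z,v_0)\in\Gamma(t)$, $|z|,|x|\le\rho$, $|v_0|\le\delta$ and $|q|\le Q$, some $v\in F(t,z+x)\cap V_\delta(t)$ satisfies $\Lambda(t,x,q,v-v_0)>\rho(w(t,q)-\epsilon)$.

The conditions on $v$ in (β) are open, so they can be tested on a Castaing representation of $F$. The complement of $T(\delta,\rho)$ is thus a projection of an $\mathcal L\times\mathcal B$ measurable set, and is Lebesgue measurable.

We claim that, for a.e. $t$ and each sufficiently small $\delta$, we have $t\in T(\delta,\rho)$ for all sufficiently small $\rho$. Fix $t$. As $y\to0$, the 1-Lipschitz functions $d_{F(t,y)}$ tend to zero on the compact set $S(t)$, hence uniformly on it. This gives (α). By the choice of $r(t)$, we also have $F(t,y)\cap r(t)B\subset V_\delta(t)$ for small $y$.

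If $q_j$ violates (4) and $\chi_j(q)>0$, then
$$w(t,q)\ge\max_{v\in S(t)}(q_j\cdot v-2\sigma|v|)>0 .$$
Only finitely many $j$ matter for $|q|\le Q$. So there is $b\in(0,\epsilon]$ such that, if $w(t,q)<b$, every $q_j$ with $\chi_j(q)>0$ satisfies (4).

Suppose that $w(t,q)<b$. Among the $j$ with $\chi_j(q)>0$, choose one for which $\langle D_0(t,q_j),x\rangle$ is least, and apply Lemma 3 to $q_j$. For small $\delta$ and $\rho$, the resulting $v$ lies in $V_\delta(t)$ and
$$\Lambda(t,x,q,v-v_0)\ge\langle D_0(t,q_j),x\rangle+q_j\cdot(v-v_0)-2\sigma|v-v_0|\ge0>\rho(w(t,q)-\epsilon).$$

Suppose instead that $w(t,q)\ge b$. By (α) there is $v\in F(t,z+x)$ at distance less than $\epsilon\delta$ from a maximizer in the definition of $w(t,q)$. Then $v\in V_\delta(t)$ and, for small $\delta$ and $\rho$,
$$\Lambda(t,x,q,v-v_0)\ge w(t,q)-2(Q+1)\delta-(Q+4)\bar k(t)\rho\ge\tfrac12w(t,q)\ge\rho w(t,q).$$
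This proves the claim.

Let $\delta$ and $\rho$ run through reciprocals of integers. By the claim and Fatou's lemma, we can fix $\delta$ so that, for all small $\rho$, the integral of $\bar k$ over the complement of $T:=T(\delta,\rho)$ is at most $\epsilon$. Take $\rho$ so small that also $\int_A\bar k\le\epsilon$ for every set $A$ of measure at most $\rho/\delta$. Define
$$V(t):=V_\delta(t)\ \text{ for }t\in T,\qquad V(t):=\{v:|v|<3\rho\bar k(t)\}\ \text{ for }t\notin T .$$
Let $z$ satisfy (7). The set $A:=\{t:|\dot z(t)|>\delta\}$ has measure at most $\rho/\delta$.

- On $T\setminus A$, use (β) and put $\omega:=\epsilon\rho$.
- On $T\cap A$, (α) gives $v\in F(t,z(t)+x)\cap V(t)$ with $|v-\dot z|\le2\epsilon\delta\le2\epsilon|\dot z|$. By (8) we may put $\omega:=c(\rho\bar k+2\epsilon|\dot z|)$.
- Off $T$, (F2) gives $v\in F(t,z(t)+x)\cap V(t)$, and $|v-\dot z|\le6\rho\bar k$. By (8) we may put $\omega:=7c\rho\bar k$.

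Then $\int\omega\le(1+10c)\epsilon\rho$. □

Fix $k_h\ge0$ and a compact, possibly empty, set $Z\subset[0,1]\times k_hB$. Consider pairs $\ell=(\xi,m)$, where $\xi=(\xi_0,\xi_1)\in R^{2n}$ and $m$ is a non-negative measure on $Z$. Each acts on arcs by
$$\ell(u):=\xi\cdot e(u)+\int_Z\gamma\cdot u(t)\,m(dt,d\gamma).$$
Given an arc $p$ and such a measure $m$, put
$$q(t):=p(t)+\int_{[0,t)\times R^n}\gamma\,dm,$$
with $[0,1]$ in place of $[0,t)$ when $t=1$. If $p_i\to p$ uniformly and $m_i\to m$, then $q_i(t)\to q(t)$ for $t=1$ and for all but countably many other $t$. By Fubini's theorem,
$$\int_0^1(\dot p\cdot u+q\cdot\dot u)\,dt=-(p(0),-q(1))\cdot e(u)-\int_Z\gamma\cdot u(t)\,dm. \tag{9}$$

Let $\mathcal F$ be a compact convex set of such pairs, all satisfying $|\xi|\le\beta$ and $\|m\|\le1$. Define the compact convex set
$$\mathcal M:=\{(\alpha,\ell,\nu_1):\ \alpha\ge0,\ \ell\in\alpha\mathcal F,\ \nu_1\in R^n,\ \alpha+|\nu_1|\le1\}.$$
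We allow $\mathcal F=\emptyset$, in which case $\mathcal M:=\{(0,0,\nu_1):|\nu_1|\le1\}$.

A *trial multiplier* for $\mathcal F$ is an arc $p$ together with a point of $\mathcal M$ such that
$$\alpha+|\nu_1|=1,\qquad-q(1)=\xi_1+\nu_1,\qquad\dot p(t)\in D(t,q(t))\ \text{ a.e.}$$
Its *defect*, relative to a closed convex cone $K\subset R^{2n}$, is
$$\Delta:=|P_K\nu|^2+\int_0^1w(t,q(t))\,dt,\qquad\text{where }\nu:=(p(0)-\xi_0,\ \nu_1). \tag{10}$$
By (5), Gronwall's lemma and (T4), the trial multipliers form a compact set, on which $\Delta$ is continuous. So either one of them has zero defect, or the defects have a positive lower bound.

**Proposition 5.** *Given $\beta\ge0$ and $a>0$, there are $Q\ge1$ and $\theta\in(0,1)$, not otherwise depending on $\mathcal F$ or $K$, with the following property. Suppose that*

- *every trial multiplier for $\mathcal F$ has defect at least $a$ relative to $K$;*
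- *$\rho$ and $V$ are supplied by Lemma 4, for some $\epsilon$ and for this $Q$ or a larger one, and $z$ satisfies (7);*
- *$0<s\le\rho$ and $\epsilon\rho\le\theta s$;*
- *$\varphi:K\cap sB\to R^{2n}$ is continuous and $|\varphi(y)-e(z)-y|\le\theta s$ for all $y$.*

*Then there is a trajectory $x$, with $\dot x(t)\in\mathrm{cl}\,V(t)$ a.e., such that*
$$\|x-z\|_W\le s,\qquad e(x)\in\varphi(K\cap sB),\qquad\ell(x-z)\le-\theta s\ \text{ for all }\ell\in\mathcal F .$$

*Proof.* Put $R(t):=(\beta+2k_h+5)\exp\int_t^1\bar k$ and $Q:=R(0)+\beta$. Choose $\theta>0$ with
$$(Q+2)\theta<\min\{\sigma/8,\ a/(4Q)\}. \tag{11}$$
Let $b\in L^1$ be a bound for $V$. The sets of arcs
$$\mathcal U:=\{u:|u(0)|\le s,\ |\dot u|\le2b\},\qquad\mathcal P:=\{p:|p(1)|\le\beta+k_h+1,\ |\dot p|\le\bar kR\}$$
are convex and compact in the uniform topology. So $X:=\mathcal U\times\mathcal P\times\mathcal M$ is convex, compact and metrizable.

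At a point $(u,p,\alpha,\ell,\nu_1)$ of $X$ we have $|q(t)|+4\le R(t)$. Hence $|q(t)|\le Q$ and, by (5), $D(t,q(t))\subset\bar k(t)R(t)B$. Define $\nu$ and $\Delta$ by (10); then $|\nu|\le Q$. Put
$$d=(d_0,d_1):=\varphi\Big(\frac{s}{4Q}P_K\nu\Big)-e(z),\qquad\tau:=\min\{1,\ (2-2\|u\|/s)^+\}.$$
These are continuous functions on $X$, and
$$|d|\le\frac{3s}{8},\qquad\nu\cdot d\ge\frac{s}{4Q}|P_K\nu|^2-Q\theta s. \tag{12}$$
Let $\hat u(t)$ be the projection of $u(t)$ onto $\rho B$. We attach a set $\mathcal V\subset L^1$ of velocities to each point of $X$, as follows.

In case (a), $U(t,\cdot,\cdot)$ is lower semicontinuous, because it is cut out of a lower semicontinuous multifunction by open conditions. The measurable selections of $\mathrm{cl}\,U(t,\hat u(t),q(t))$ form a nonempty closed decomposable subset of $L^1$. This set is lower semicontinuous on $X$: along a convergent sequence in $X$ the pairs $(\hat u(t),q(t))$ converge a.e., and we may take pointwise nearest points and use dominated convergence. By (T2) it has a continuous selection. Let $\mathcal V$ consist of the value of this selection.

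In case (b), let $\mathcal V$ consist of all measurable selections of
$$\{v\in F(t,z+\hat u)\cap\mathrm{cl}\,V(t):\ \Lambda(t,\hat u,q,v-\dot z)\ge\rho w(t,q)-\omega(t)\}.$$
This set is nonempty and convex, since $\Lambda$ is concave in its last argument. It has closed graph in $(\hat u,q)$.

Now map $(u,p,\alpha,\ell,\nu_1)$ to the set of all $(u',p',\alpha',\ell',\nu_1')$ such that

- (A) $u'(t)=\tau\big(d_0+\int_0^t(v-\dot z)\big)$ for some $v\in\mathcal V$;
- (B) $p'(t)=-\xi_1-\nu_1-\int_Z\gamma\,dm-\tau\int_t^1\eta$ for some measurable $\eta$ with $\eta(t)\in D(t,q(t))$ and $\eta(t)\cdot u(t)=\langle D(t,q(t)),u(t)\rangle$ a.e.;
- (C) $(\alpha',\ell',\nu_1')$ maximizes $\ \ell'(u)+\alpha'\theta s+\nu_1'\cdot(u(1)-\tau d_1)\ $ over $\mathcal M$.

The values are nonempty convex subsets of $X$, and the graph is closed by (T4). By (T3) there is a fixed point. At it $\tau>0$, since $\tau=0$ would give $u=0$ and hence $\tau=1$. Therefore $\|u\|<s$ and $\hat u=u$. Let $J\ge0$ be the maximum in (C).

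By (B), $(p(0),-q(1))=\xi+\nu$. By (A), $u(0)=\tau d_0$. So (9) reads
$$\int_0^1(\dot p\cdot u+q\cdot\dot u)\,dt=-\nu\cdot e(u)-\ell(u)=-\tau\,\nu\cdot d-J+\alpha\theta s .$$
By the choice of $v$ and $\eta$, the left side equals
$$\tau\int_0^1\big(\Lambda(t,u,q,v-\dot z)+\sigma|v-\dot z|\big)dt\ \ge\ \sigma\|\dot u\|_{L^1}+\tau\rho\int_0^1w(t,q)\,dt-\theta s .$$
Combining these relations with (12) and $\rho\ge s$, we obtain
$$J+\sigma\|\dot u\|_{L^1}+\frac{\tau s}{4Q}\,\Delta\le(Q+2)\theta s. \tag{13}$$

By (11), $\|\dot u\|_{L^1}\le s/8$. Hence $\|u\|_W\le s/2$ and $\tau=1$. The arc $x:=z+u$ has velocity $v\in F(t,x)\cap\mathrm{cl}\,V(t)$.

If $J>0$, homogeneity in (C) forces $\alpha+|\nu_1|=1$. The fixed point then supplies a trial multiplier, so $\Delta\ge a$, contrary to (11) and (13). Thus $J=0$. Testing (C) with the points $(0,0,\nu_1')$ gives $u(1)=d_1$, so $e(x)=e(z)+d$ lies in the range of $\varphi$. Testing it with $(1,\ell',0)$ gives $\ell'(u)\le-\theta s$ for all $\ell'\in\mathcal F$. □

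## 3. PROBLEMS WITH ENDPOINT AND STATE CONSTRAINTS

We return to (P). The hypotheses on the remaining data are those of [15].

- (H1) $C$ is closed, and $g$ is Lipschitz continuous near $\bar c$ with constant $k_g$.
- (H2) $h$ is upper semicontinuous on $\{(t,x):|x-\bar x(t)|\le\epsilon_0\}$, and Lipschitz continuous in $x$ there with constant $k_h$.

**Theorem 6.** *Let $\bar x$ be a $W^{1,1}$ local minimizer for (P). Assume (F1)–(F3), (H1) and (H2), and let $K$ be any approximating cone to $C$ at $\bar c$. Then there are multipliers satisfying (i), (iv), (v) and*

- (ii)′ *$\dot p(t)\in E(t,q(t))$ and $|\dot p(t)|\le k(t)|q(t)|$ a.e.,*
- (iii)′ *$(p(0),-q(1))\in\lambda\,\mathrm{co}\,\partial g(\bar c)+K^\circ$.*

*Comments.* (1) Condition (ii)′ implies (ii) at every time at which $F(t,\cdot)$ is pseudo-Lipschitz around $(\bar x(t),\dot{\bar x}(t))$. The constant $\kappa(t)$ need not be integrable. Indeed, normals $(\eta,q')$ at nearby points of the graph satisfy $|\eta|\le\kappa(t)|q'|$. The sets whose hulls are taken in Definition 2 are then compact for small $\sigma$, and they decrease to the set in braces in (ii). By Carathéodory's theorem, their convex hulls decrease to its convex hull.

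(2) The hypotheses allow $F$ to have no Lipschitz part at all. Identify $R^2$ with the complex plane and take $\bar x\equiv0$ and
$$F(x):=\{v:v^2=a(x)\,x|x|\},$$
where $a$ is continuous, positive and nowhere differentiable. Then (F1)–(F3) hold. Near $0$, however, $F$ has neither a continuous selection nor a Lipschitz sub-multifunction with nonempty values.

Adding (L) restores the limiting subdifferential and the limiting normal cone.

**Theorem 7.** *Let $\bar x$ be a $W^{1,1}$ local minimizer for (P). Assume (F1)–(F3), (L), (H1) and (H2), and let $K$ be any uniform approximating cone to $C$ at $\bar c$. Then there are multipliers satisfying (i), (ii), (iv), (v) and $|\dot p|\le k|q|$ a.e., for which either (iii) holds or*
$$\lambda=0,\qquad\mu=0,\qquad(p(0),-p(1))\in K^\circ. \tag{14}$$

**Corollary 8.** *Let $\bar x$ be a $W^{1,1}$ local minimizer for (P), and assume (F1)–(F3), (L), (H1) and (H2). There are multipliers satisfying all of (i)–(v) in each of the following cases:*

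- *(a) $C$ is conically regular at $\bar c$;*
- *(b) $C=C_0\times R^n$ or $C=R^n\times C_0$, for some closed set $C_0$;*
- *(c) for some $M\ge0$, $\bar x$ remains a $W^{1,1}$ local minimizer when the endpoint constraint is dropped and $g$ is replaced by $g+Md_C$.*

*Proof.* (a) Take $K=T_C(\bar c)$. If $c\in C\cap(\bar c+\rho B)$, then $y_0:=P_K(c-\bar c)$ is within $o(\rho)$ of $c-\bar c$, uniformly in $c$. With $\varphi$ chosen for the radius $2\rho$, the maps $y\mapsto\varphi(y_0+y)$ show that $K$ is uniform. Since $K^\circ\subset N_C(\bar c)$, (14) implies (iii).

(b) Take $K=\{0\}\times R^n$ or $K=R^n\times\{0\}$, respectively. Under (14), $p$ vanishes at one endpoint and $|\dot p|\le k|p|$. So $p\equiv0$, contrary to (i).

(c) Apply (a) to the penalized problem, and use $\partial(g+Md_C)(\bar c)\subset\partial g(\bar c)+N_C(\bar c)$. □

*Comments.* (1) The hypotheses on $F$ in [15, Thm. 4] imply (F1), (F2), (F3)(a) and (L), with $k+\beta$ in place of $k$.

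(2) The hypotheses of [5] and [2] are covered too. Replace $F(t,x)$ by the closure of its intersection with the open ball of radius $\vartheta R(t)$ about $\dot{\bar x}(t)$, where $\vartheta<1$ is close to $1$. The new multifunction is lower semicontinuous and agrees with $F$ near $(\bar x(t),\dot{\bar x}(t))$. Tempered growth ensures that the distance in (3) is unchanged.

(3) A measurable convex valued $F$ with closed graph which satisfies (2) also satisfies (F1), (F2), (F3)(b) and (L). For (F2) and (F3)(b), take $x'=\bar x(t)$ in (2). So the question of Vinter and Zheng has an affirmative answer in the cases listed in Corollary 8.

For a general endpoint set the answer is negative.

**Theorem 9.** *There is an instance of (P) with $n=9$, $h\equiv-1$, $g$ linear, $C$ a closed semialgebraic cone and $F(t,x)=\{f(t,x)\}$, where $f$ is semialgebraic and continuous in $x$, which has the following properties. The arc $\bar x\equiv0$ is a minimizer among admissible arcs with $\|x\|\le1$. Condition (2) holds with $\epsilon=1$ and $k(t)$ a constant multiple of $t^{-1/2}$. No multipliers satisfy (i)–(v).*

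Theorems 6, 7 and 9 are proved in Sections 4, 5 and 6. Section 6 also shows that neither the integrability of $k$ in (F2) nor hypothesis (F3) can be dropped.

## 4. PROOF OF THEOREM 6

In this section and the next we assume that $\bar x\equiv0$ and $g(0)=0$. After changing $g$ away from $0$, we may take it to be globally Lipschitz.

We first replace the state constraint by linear inequalities. For $0<\sigma<\min\{1,\epsilon_0\}$ let
$$Z_\sigma:=\mathrm{cl}\{(t,\gamma):\ \gamma\in\partial_xh(t,y)\text{ for some }|y|\le\sigma\text{ with }h(t,y)>0\}.$$
This is a compact subset of $[0,1]\times k_hB$. Section 2 will be applied with $Z=Z_\sigma$.

**Lemma 10.** *If $\|x\|\le\sigma$ and $\gamma\cdot x(t)\le0$ for all $(t,\gamma)\in Z_\sigma$, then $h(t,x(t))\le0$ for all $t$.*

*Proof.* Suppose that $h(t,x(t))>0$. Let $\tau\in[0,1)$ be the largest number in $[0,1]$ with $h(t,\tau x(t))\le0$. Lebourg's mean value theorem gives a point $y$ strictly between $\tau x(t)$ and $x(t)$, and $\gamma\in\mathrm{co}\,\partial_xh(t,y)$, with $\gamma\cdot x(t)>0$. The same inequality then holds for some $\gamma\in\partial_xh(t,y)$. Since $h(t,y)>0$, we have $(t,\gamma)\in Z_\sigma$, a contradiction. □

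By (5) and (6), a trial multiplier with zero defect satisfies $(p(0),-q(1))\in\xi+K^\circ$ and, a.e.,
$$\dot p\in E_{4\sigma}(t,q),\qquad|\dot p|\le k|q|+4\sigma\bar k,\qquad q\cdot v\le\sigma|v|\ \text{ for all }v\in F^-(t)\cap\sigma^{-1}B. \tag{15}$$

**Lemma 11.** *Let $\sigma_i\downarrow0$ and $\lambda_i\ge0$. Let the arcs $p_i$ and the measures $m_i$ on $Z_{\sigma_i}$ satisfy (15) with $\sigma=\sigma_i$. Suppose that $N_i:=\lambda_i+\|p_i\|+\|m_i\|$ is bounded away from zero. Then there are multipliers satisfying (i), (ii)′, (iv) and (v) such that, along a subsequence,*
$$N_i^{-1}\big(\lambda_i,\ \|m_i\|,\ p_i(0),\ q_i(1)\big)\to\big(\lambda,\ \|\mu\|,\ p(0),\ q(1)\big).$$

*Proof.* Divide $(p_i,\lambda_i,m_i)$ by $N_i$. This preserves (15), except that the tolerances $4\sigma_i$ and $\sigma_i$ are multiplied by a bounded factor. Along a subsequence, $\lambda_i\to\lambda$, $p_i\to p$ uniformly, $\dot p_i\to\dot p$ weakly in $L^1$, and $m_i\to m$. Then $\|m_i\|\to\|m\|$, and $q_i\to q$ a.e. and at $t=1$.

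Fix $\sigma>0$. For a.e. $t$, the points $\dot p_i(t)$ eventually lie in the closed convex set $E_\sigma(t,q(t))\cap(k(t)|q(t)|+\sigma)B$. By Mazur's theorem so does $\dot p(t)$. This gives (ii)′.

We also obtain $q(t)\cdot v\le0$ for all $v\in F^-(t)$, a.e. In case (a), $F^-(t)=F(t,0)$. In case (b), every point of $F(t,0)$ has a positive multiple in $F^-(t)$. So (iv) holds.

The measure $m$ is carried by $Z_0:=\bigcap_\sigma Z_\sigma$. The convex hull of the section of $Z_0$ at $t$ is the compact set $\partial_x^>h(t,0)$. By upper semicontinuity of $h$, this section is empty unless $h(t,0)=0$. Let $\mu$ be the marginal of $m$ on $[0,1]$. Disintegrate $m$ with respect to $\mu$, and let $\gamma(t)$ be the barycentre of the conditional measure at $t$. Then $(p,\mu,\gamma)$ defines the same function $q$, and (i) and (v) hold. □

We now prove the theorem. Fix $\sigma$, put $\Xi:=\mathrm{co}\,\partial g(0)+\sigma B$, and let
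$$\mathcal F:=\{(\xi,m):\ \|m\|\le1,\ \xi\in(1-\|m\|)\Xi\}.$$
This set is compact and convex. By Lebourg's theorem, $g(c)\le\langle\Xi,c\rangle$ for all small $c$.

Suppose that no trial multiplier has zero defect relative to $K$. The defects then have a lower bound $a>0$, and Proposition 5 supplies $Q$ and $\theta$. Apply Lemma 4 with $\epsilon=\theta$ and $\rho$ small. Take $z=0$, $s=\rho$, and the map $\varphi$ of Definition 1.

We obtain a trajectory $x$ with $\|x\|_W\le\rho$, $e(x)\in C$, and $\ell(x)\le-\theta\rho$ for all $\ell\in\mathcal F$. The choice $m=0$ shows that $g(e(x))<0$. The choice of unit point masses, with Lemma 10, shows that $x$ satisfies the state constraint. As $\rho$ is arbitrarily small, this contradicts the minimality of $\bar x$.

Hence for every $\sigma$ there is a trial multiplier with zero defect. With $\lambda:=\alpha-\|m\|\ge0$, it satisfies (15) and
$$(p(0),-q(1))\in\lambda(\mathrm{co}\,\partial g(0)+\sigma B)+K^\circ .$$
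Moreover
$$1=\lambda+\|m\|+|q(1)+\xi_1|\le(2+k_g+k_h)(\lambda+\|p\|+\|m\|).$$
Let $\sigma\downarrow0$ and apply Lemma 11. Condition (iii)′ holds in the limit, because $\mathrm{co}\,\partial g(0)$ is compact and $K^\circ$ is a closed cone. □

## 5. PROOF OF THEOREM 7

Now $\Gamma(t)=\mathrm{Gr}F(t,\cdot)$, and (ii)′ implies (ii) by the first comment on Theorem 6. There are two cases.

*Case 1: for a sequence $\sigma\downarrow0$, some trial multiplier for $\mathcal F=\emptyset$ has zero defect relative to $K$.* These trial multipliers have $m=0$, $|p(1)|=1$ and $(p(0),-p(1))\in K^\circ$. Lemma 11, with $\lambda_i=0$, gives multipliers satisfying (14).

*Case 2: for all small $\sigma$ there is no such trial multiplier.* Fix such a $\sigma$. We shall find $(p,\lambda,m)$, with $\lambda\ge0$, satisfying (15) and
$$\lambda+\|m\|=1,\qquad(p(0),-q(1))\in\lambda\,\partial g(0)+N_C(0). \tag{16}$$
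Lemma 11 then gives multipliers satisfying (iii), which completes the proof.

*Step 1: penalizing the endpoint constraint.* Let $Q_1$ and $\theta_1$ be the constants of Proposition 5 for $\mathcal F=\emptyset$ and the cone $K$. Define
$$\Phi(x):=\max\Big\{g(e(x)),\ \max_{(t,\gamma)\in Z_\sigma}\gamma\cdot x(t)\Big\},$$
where a maximum over the empty set is $-\infty$. Then $\Phi(0)=0$, and $\Phi$ has Lipschitz constant $L:=2k_g+k_h+1$ for $\|\cdot\|_W$. By Lemma 10 and minimality, $\Phi(x)\ge0$ for all trajectories $x$ near $0$ with $e(x)\in C$. Put $M:=L/\theta_1$.

Take any $Q\ge Q_1$ and $\epsilon>0$, and let $\rho$ and $V$ be given by Lemma 4. Let $\mathcal A$ be the set of arcs satisfying (7); it contains $0$. We claim that, if $\rho$ is small enough,
$$\Phi(z)+Md_C(e(z))\ge-M\epsilon\rho\quad\text{for all }z\in\mathcal A. \tag{17}$$
Put $s:=(d_C(e(z))+\epsilon\rho)/\theta_1$. Then (17) says that $\Phi(z)\ge-Ls$, which is clear if $s>\rho$.

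Suppose that $s\le\rho$. A point $c\in C$ nearest to $e(z)$ satisfies $|c|\le2|e(z)|\le3\rho$. Apply Definition 1 with $3\rho$ and $\epsilon/3$. Since $K$ is uniform, there is a continuous $\varphi:K\cap sB\to C$ with $|\varphi(y)-c-y|\le\epsilon\rho$, and hence $|\varphi(y)-e(z)-y|\le\theta_1s$. Proposition 5 gives a trajectory $x$ with $e(x)\in C$ and $\|x-z\|_W\le s$. Therefore $\Phi(z)\ge\Phi(x)-Ls\ge-Ls$, as claimed.

*Step 2: a second family of functionals.* For $\xi',\zeta\in R^{2n}$ let
$$\mathcal F(\xi',\zeta):=\{((1-\|m\|)\xi'+\zeta,\ m):\ \|m\|\le1\}.$$
From now on, defects are taken relative to the cone $R^{2n}$.

Suppose that, for some $\xi'\in\partial g(0)$ and $\zeta\in M\partial d_C(0)$, a trial multiplier for $\mathcal F(\xi',\zeta)$ has zero defect. Then $\nu=0$ and $\alpha=1$. Since $\zeta\in N_C(0)$, (15) and (16) hold with $\lambda:=1-\|m\|$, and we are done.

Assume, for a contradiction, that this does not happen. The maps $\partial g$ and $\partial d_C$ are bounded and have closed graphs. The compactness argument preceding Proposition 5 therefore gives $a>0$ such that every trial multiplier for $\mathcal F(\xi',\zeta)$ has defect at least $a$ whenever
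$$\xi'\in\partial g(c'),\qquad\zeta\in M\partial d_C(c''),\qquad|c'|,|c''|\le a. \tag{18}$$
Let $Q_2$ and $\theta$ be the constants of Proposition 5 for this $a$ and for $\beta:=k_g+M$. Choose $b\in(0,1)$, and then $\epsilon>0$, such that
$$\beta^2b\le\theta/8,\qquad(M+1)\epsilon\le\theta/8,\qquad\epsilon\le\theta^2b/64. \tag{19}$$
Apply Step 1 with this $\epsilon$, with $Q=\max\{Q_1,Q_2\}$, and with $\rho$ small. Put $\tau:=b\rho$.

*Step 3: regularization and descent.* For a function $f$ with Lipschitz constant $\kappa$, consider the Moreau envelope
$$f_\tau(c):=\min_{c'}\{f(c')+|c-c'|^2/\tau\}.$$
It satisfies $f-\kappa^2\tau/4\le f_\tau\le f$. If $c'$ attains the minimum, then $\xi:=2(c-c')/\tau$ belongs to $\partial f(c')$, so $|c-c'|\le\kappa\tau/2$, and
$$f_\tau(c+y)\le f_\tau(c)+\xi\cdot y+|y|^2/\tau\quad\text{for all }y. \tag{20}$$
Define
$$\Psi(x):=\max\Big\{g_\tau(e(x)),\ \max_{Z_\sigma}\gamma\cdot x(t)\Big\}+(Md_C)_\tau(e(x))+\frac\theta2\|x\|_W .$$
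Then $\Psi(0)\le0$. By (17), $\Psi(z)\ge-M\epsilon\rho-\beta^2\tau+\frac\theta2\|z\|_W$ on $\mathcal A$. Choose $z\in\mathcal A$ with
$$\Psi(z)<\inf_{\mathcal A}\Psi+\epsilon\rho .$$
It follows from (19) that $\|z\|_W\le\rho/2$.

Let $\xi'$ and $\zeta$ be the vectors in (20) for $g$ and for $Md_C$ at $c=e(z)$. They satisfy (18) if $\rho$ is small. Put $s:=\theta\tau/16$. Then $s\le\rho/2$, and $\epsilon\rho\le\theta s/4$ by (19).

Apply Proposition 5 to $\mathcal F(\xi',\zeta)$, with the cone $R^{2n}$ and $\varphi(y):=e(z)+y$. It gives $x=z+u\in\mathcal A$ with $\|u\|_W\le s$. Taking for $m$ the zero measure and the unit point masses, we see that
$$\max\Big\{\xi'\cdot e(u),\ \max_{Z_\sigma}\gamma\cdot u(t)\Big\}+\zeta\cdot e(u)\le-\theta s .$$
Since $|e(u)|^2\le2s^2$, (20) yields
$$\Psi(x)\le\Psi(z)-\theta s+\frac{4s^2}{\tau}+\frac{\theta s}2=\Psi(z)-\frac{\theta s}4\le\Psi(z)-\epsilon\rho<\inf_{\mathcal A}\Psi .$$
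This contradiction proves the theorem. □

## 6. PROOF OF THEOREM 9

The notation of this section is independent of that of Section 2. For $z=(z_1,z_2)\in\mathbb C^2=R^4$ let
$$H(z):=|z|^{-1}\big(2z_1\bar z_2,\ |z_1|^2-|z_2|^2\big)\in R^3,\qquad H(0):=0 .$$
This is the Hopf map, extended to be positively homogeneous of degree one. It is surjective and Lipschitz, with constant $\kappa$ say, and it satisfies $|H(z)|=|z|$ and $H(-z)=H(z)$. For $z\ne0$, the derivative $DH(z)$ is surjective and annihilates $iz$. Define the closed cones
$$A:=\{z:\ \mathrm{Re}\,z_1\le|\mathrm{Im}\,z_1|+|z_2|\},\qquad\Sigma:=\{(z,H(z)):z\in A\}.$$
No positive multiple of $a:=(1,0)$ lies in $A$.

**Lemma 12.** *If $(0,\eta)\in N_\Sigma(0)$, then $\eta=0$.*

*Proof.* We show that there is a constant $c$ such that, at every point $(z,H(z))$ of $\Sigma$ and for every $w\in R^3$, $\Sigma$ has a tangent vector $(u,w)$ with $|u|\le c|w|$. Taking $w=\eta$ then gives $|\eta|\le c|\xi|$ for every proximal normal $(\xi,\eta)$, and this inequality passes to limiting normals.

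If $z=0$, write $w=H(u)$. Then $|u|=|w|$, and one of $\pm u$ lies in $A$. Since $\Sigma$ is a cone, this case is settled.

If $z\ne0$, homogeneity and compactness of the sphere give $u$ with $DH(z)u=w$ and $|u|\le c_1|w|$, where $c_1$ is independent of $z$. This suffices when $z$ is interior to $A$.

Otherwise $\mathrm{Re}\,z_1=|\mathrm{Im}\,z_1|+|z_2|$, and so $\mathrm{Re}\,z_1\ge|z|/2$. Choose $\varsigma=\pm1$ and a unimodular complex number $\zeta$ with $\varsigma\,\mathrm{Im}\,z_1=|\mathrm{Im}\,z_1|$ and $\zeta z_2=|z_2|$. Put
$$l(u):=\mathrm{Re}\,u_1-\varsigma\,\mathrm{Im}\,u_1-\mathrm{Re}(\zeta u_2).$$
The hyperplane $\{l=0\}$ contains $z$ and is contained in $A$. Also
$$|l(iz)|=\mathrm{Re}\,z_1+|\mathrm{Im}\,z_1|\ge|z|/2 .$$
Hence $u':=u-\dfrac{l(u)}{l(iz)}\,iz$ satisfies $l(u')=0$, $DH(z)u'=w$ and $|u'|\le5|u|$. So $(u',w)$ is the required tangent vector. □

For $t\in(0,1]$ put
$$b(t,s):=3s^{-3}(s-\sqrt t)\ \text{ if }s>\sqrt t,\qquad b(t,s):=0\ \text{ otherwise}.$$
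Then $\int_0^1b(t,s)\,dt=1$ for $0<s\le1$. Take the state $x=(s,z,w,y)\in R\times\mathbb C^2\times R^3\times R$, and consider the problem
$$
\begin{aligned}
&\text{Minimize }-s(0)\text{ subject to}\\
&\dot s=0,\quad\dot z=0,\quad\dot w=b(t,s)\big[H(z-s^2a)-H(z)\big],\quad\dot y=s/\sqrt t,\\
&(z(0),w(0))\in\Sigma,\quad w(1)=0 .
\end{aligned}
$$
Write the dynamics as $\dot x=f(t,x)$, with $f(0,\cdot):=0$.

*Condition (2) holds.* If $|f(t,x')|\le1$, then $|s'|\le\sqrt t$, so the $w$-component of $f(t,x')$ vanishes. For any $x$, the $w$-component of $f(t,x)$ has norm at most
$$\kappa s^2b(t,s)\le3\kappa\,t^{-1/2}(s-\sqrt t)^+\le3\kappa\,t^{-1/2}|s-s'| .$$
Thus $|f(t,x)-f(t,x')|\le(3\kappa+1)t^{-1/2}|x-x'|$.

*The zero arc is a minimizer.* An admissible arc with $0<s\le1$ would satisfy $0=w(1)=H(z-s^2a)$. This forces $z=s^2a$, which is not in $A$. So every admissible arc with $\|x\|\le1$ has non-negative cost.

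*There are no multipliers.* Condition (v) gives $\mu=0$. For each $t>0$ we have $f(t,x)=(0,0,0,s/\sqrt t)$ near $x=0$. So (ii) says that $p_z$, $p_w$ and $p_y$ are constant and that $\dot p_s=-p_y/\sqrt t$. Condition (iii) gives
$$p_y=0,\qquad p_z=0,\qquad p_s(1)=0,\qquad p_s(0)=-\lambda,\qquad(p_z,p_w)\in N_\Sigma(0).$$
Hence $p_s\equiv0$ and $\lambda=0$, while $p_w=0$ by Lemma 12. This contradicts (i). □

*Comments.* The same function $b$ shows that (F2) and (F3) are needed, even when the right endpoint is free. Take $x=(s,w)\in R^2$, with $\dot s=0$ and the single constraint $w(0)=0$. In both examples below, $F(t,\cdot)=\{0\}$ near the origin for each $t>0$. So (L) holds and $p$ must be constant, and transversality then forces $\lambda=0$ and $p=0$.

(1) Let $\dot w=s\,b(t,s)$, with cost $w(1)-s(0)$. For $|s|\le1$ the cost equals $\max\{-s,0\}$, so the zero arc is a local minimizer. Here $F$ is continuous in $x$, and (3) holds with the non-integrable function $k(t)=3/t$.

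(2) Let $\dot w\in-s^2b(t,s)\,\mathrm{Sgn}\,w$, where $\mathrm{Sgn}\,0:=\{-1,1\}$, with cost $-s(0)$. The graph is closed, and (F2) holds with $k(t)=3t^{-1/2}$, but (F3) fails. Along a trajectory $|w|$ is non-increasing, so $w\equiv0$, which is impossible if $s>0$. Again the zero arc is a minimizer.
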